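# Dynamic Selfish Routing with Rate-Dependent Delays and Waiting: Equilibria and a Flat Tax

Claude

*Autonomous unpublished manuscript*

## Abstract

The most direct way to add time to selfish routing is to let the delay of an edge depend on the rate at which flow is entering it. Such delays violate FIFO (first-in first-out), and the standard existence theorems for dynamic equilibria do not apply to them. We show that this obstacle disappears when players may wait at nodes. Every multi-source multi-sink network then has an equilibrium, and one in which nobody overtakes. The delays may also depend on the history of the edge. They must be continuous, nondecreasing and uniformly unbounded in the entry rate, and bounded at unit rate.

We then study total arrival time when delays depend on the entry rate alone. The worst-case price of anarchy is $\Theta(L)$, where $L$ is the largest number of edges on a path. However, a flat tax on driving time, the same on every edge and in every network, reduces it to at most 16 for networks with a common sink, and to at most 31 for networks with a common source. These bounds hold for all continuous, nondecreasing, unbounded delay functions and all release times, even when the tax is counted as a loss. With arbitrarily many sources and sinks the tax guarantees $O(\sqrt L)$, and we show that it cannot guarantee a constant.

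## 1 Introduction

In static selfish routing, an edge that carries flow at rate $x$ has delay $d_e(x)$. When traffic changes over time, as it does during an evacuation, the obvious extension charges a player the delay $d_e(x)$ for the rate $x$ at the moment she enters. These *inflow delays* have a well-known defect. If the rate drops quickly, later flow overtakes earlier flow. The theory of dynamic equilibria has therefore concentrated on link models with FIFO built in, and above all on Vickrey's queueing model.

Anshelevich and Ukkusuri [1] proposed a general framework in which delay depends on the entering flow and on the history of the edge. Under FIFO, they proved that one batch of flow with one source and one sink has an equilibrium. They also showed that this equilibrium can be very inefficient, and that there may be none with several sources. They closed with two questions: what can be said about equilibria of multi-source networks, and can taxes bring equilibria close to the optimum? They also suggested letting players wait at nodes, and cautioned that this could destroy FIFO.

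We answer both questions for the version of their framework in which the entering flow is measured as a rate and waiting is allowed. In this version, waiting *produces* FIFO. A player who is about to be overtaken can wait, enter with those who would pass her, and leave the edge sooner. This observation supplies the compactness needed for an existence theorem.

Waiting does not by itself make equilibria efficient, since the players may still cross every edge in a crowd. Our main result is that, for inflow delays and a common sink or source, a very simple tax repairs this up to a constant factor. Each minute of driving is charged the value of one minute of lateness, and waiting is not taxed. The authority needs to know nothing about the graph, the demand or the delay functions. In static routing the same tax would double every cost and change no decision.

**Background and Related Work.** Three lines of work are closest to ours.

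*Existence of dynamic equilibria:* Meunier and Wagner [19] prove existence in general networks when delays obey strict FIFO and are continuous under weak convergence of the inflow. For the queueing model, see [5, 14, 16, 20]. Inflow delays have neither of these two properties. Our theorem complements these results and does not contain them, because we need delay to grow with the entry rate. Like [19], we describe a flow as a measure on strategies, following Mas-Colell [18]. That waiting lets a single traveler treat a time-dependent network as FIFO goes back to Orda and Rom [21].

*Inflow delays:* Henderson [15] used these delays to study departure times on a single road, with a cost for time spent driving. Their anomalies are discussed in [4, 8]. Centralized optimization on networks is studied in [13, 17]. We know of no earlier existence theorem or price of anarchy bound for them on general networks in continuous time.

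*Improving dynamic equilibria:* In single-source single-sink queueing networks, constant bounds can be enforced by reducing capacities [2] or the network inflow [7]. Time-dependent tolls can implement optimal flows between one source and one sink [9, 10], but not in all multi-source multi-sink queueing networks [10]. All these interventions are computed from the instance. Constant edge tolls and their steady states are studied in [11, 22]. Our analysis borrows two ideas. The sum bounded in Lemma 5.4 is an analogue of the queue-volume term in the potential of Cominetti, Correa and Olver [6]. Adding logarithms of stretch factors along a route is in the spirit of Bramson's entropy method for FIFO networks [3].

## 2 Model and Our Results

Let $G=(V,E)$ be a finite directed graph, and let $L$ be the largest number of edges on a simple path. A player has a *type* $(s,t,r)$, consisting of a source $s$, a sink $t\ne s$ reachable from $s$, and a release time $r\in[0,r_{\max}]$. The demand is a Borel measure $\mu$ on types, of finite mass $M>0$. It may have atoms, so all flow may be released at once. A *demand pair* is a pair $(s,t)$ of positive mass.

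A *trip* consists of a type, a simple $s$–$t$ path $e_1,\dots,e_m$, entry times $\theta_1,\dots,\theta_m$, and an arrival time $a=\theta_{m+1}$. Suppose that a player entering $e$ at time $\theta$ has delay $q_e(\theta)$, and so leaves at $T_e(\theta)=\theta+q_e(\theta)$. The trip is *feasible* if
$$r\le\theta_1,\qquad T_{e_j}(\theta_j)\le\theta_{j+1}\quad(j=1,\dots,m).\tag{1}$$
The total slack in (1) is its *waiting time*. A player loses nothing by using simple paths, since she can replace a cycle by waiting. For a tax rate $\beta\ge0$, the *cost* of a feasible trip is
$$a+\beta\sum_j q_{e_j}(\theta_j)=(1+\beta)a-\beta r-\beta\cdot(\text{waiting time}).\tag{2}$$
The untaxed game is the case $\beta=0$.

A *flow* is a Borel measure $\pi$ on trips with type marginal $\mu$, together with Borel *inflow rates* $f_e:[0,\infty)\to[0,\infty)$. The mass of trips entering $e$ during any Borel set $I$ must be $\int_I f_e$. Almost every trip must be feasible for the delays
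$$q_e(\theta)=d_e\big(f_e(\theta),H_e^\theta\big),\qquad H_e^\theta(\sigma)=\int_{\max(0,\theta-\sigma)}^{\theta}f_e .$$
The *history* $H_e^\theta$ records how much flow entered during the last $\sigma$ time units. Histories are continuous nondecreasing functions from $[0,\infty)$ to $[0,M]$ that vanish at 0, and we compare them in the supremum norm. We assume:

- **(A1)** $d_e(x,H)$ is nonnegative, continuous, and nondecreasing in $x$.
- **(A2)** $\inf_H d_e(x,H)\to\infty$ as $x\to\infty$, and $B:=\max_e\sup_H d_e(1,H)$ is finite.

*Inflow delays* are the case in which $d_e(x)$ does not depend on $H$. They are thus arbitrary continuous, nonnegative, nondecreasing, unbounded functions. They have *degree at most $p$* if they are polynomials of degree at most $p$ with nonnegative coefficients.

A flow is an *equilibrium* if almost every trip has the least cost among the feasible trips of its type. Let $\mathrm{ARR}(\pi)=\int a\,d\pi$, and let $\mathrm{OPT}$ be the infimum of $\mathrm{ARR}$ over all flows. When all flow is released at time 0, this is the total delay objective of [1], with waiting included. The *price of anarchy* is the supremum of $\mathrm{ARR}(\pi)/\mathrm{OPT}$ over equilibria. Our upper bounds apply to the larger quantity $\mathrm{COST}(\pi)$, the integral of (2).

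Both of our modeling choices matter. In [1], a positive amount of flow can enter an edge at a single instant, and the non-existence examples given there remain valid in that setting. Without waiting, on the other hand, the rate model may admit no flow at all. Take two edges in series with $d(x)=x$, and release flow at rate $1-\theta$ during $[0,1]$. All of it reaches the middle node at time 1, so the second edge has no inflow rate.

**Existence.** In Section 3 we prove that under (A1) and (A2), an equilibrium exists for every demand and every $\beta\ge0$.

**Equilibria without a Tax.** In Section 4 we show that for inflow delays the worst-case price of anarchy is $\Theta(L)$, and $\Theta(L^{p/(p+1)})$ for degree at most $p$. The upper bounds hold for any number of sources and sinks.

**The Flat Tax.** In Section 5 we show that for inflow delays and $\beta=1$, every equilibrium satisfies $\mathrm{COST}\le16\,\mathrm{OPT}$ if there is a common sink. With $k$ sinks, or $k$ sources, the factor is $O(\min\{k,\sqrt L\})$. In the Appendix we give instances with many sources and sinks where it is $\Omega(L^{1/8})$.

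## 3 Existence of Equilibria without Assuming FIFO

We will twice need to move a trip away from exceptional times.

**Lemma 3.1** *Let all $q_e$ be right-continuous, and let $\mathcal N$ be a null set of times. For every feasible trip there are trips of the same type, with arbitrarily close cost, that satisfy (1) strictly and have no entry time in $\mathcal N$.*

PROOF: Choose $\theta'_{m+1}$ slightly larger than $\theta_{m+1}$, and work backwards. Given $\theta'_{j+1}>\theta_{j+1}\ge T_{e_j}(\theta_j)$, right-continuity provides a time $\theta'_j\notin\mathcal N$ slightly larger than $\theta_j$, with nearly the same delay and with $T_{e_j}(\theta'_j)<\theta'_{j+1}$. ■

In any flow, every interval of length $M+1$ contains a time at which $f_e\le1$. A player can wait for such a time before each edge. Equilibrium costs are therefore at most
$$K:=r_{\max}+1+L\big(M+1+(2+\beta)B\big).$$

**Theorem 3.2** *Under (A1) and (A2), every instance has an equilibrium, for every $\beta\ge0$. It can be chosen so that, apart from a null set of players, whoever enters an edge earlier leaves it no later.*

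PROOF: We take a limit of discrete games. The difficulty is that the inflow rates converge only weakly, which does not by itself determine the limiting delays.

*The discrete games.* Fix $n\ge1$, and call the nonnegative multiples of $1/n$ *grid times*. Round all release times down to the grid. A strategy is a trip whose times are grid times at most $\lceil2K\rceil$. It need not be feasible. For a grid time $\theta$, let $f_e^n$ on $[\theta,\theta+1/n)$ equal $n$ times the mass entering $e$ at $\theta$. This defines histories $H_e^{n,\theta}$, delays $q_e^n(\theta)$ and exit times $T_e^n(\theta)$ at all grid times. A strategy costs
$$a+\Big(\beta+\frac1n\Big)\sum_jq^n_{e_j}(\theta_j)+n\Big[(r-\theta_1)^++\sum_j\big(T^n_{e_j}(\theta_j)-\theta_{j+1}\big)^+\Big].$$
This non-atomic game has finitely many types and strategies, and continuous costs. It therefore has an equilibrium $\pi^n$ [23].

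At most $nM$ grid times have $f^n_e>1$, so every closed interval of length $M+1$ contains a grid time with $f_e^n\le1$. Hence every type has a feasible strategy of cost at most $K$. A strategy in use thus violates (1) by at most $K/n$ in total, and all its exit times are at most $2K$. By (A2), the functions $f_e^n$ are bounded uniformly in $n$.

*Monotonicity.* We claim that for grid times $\theta<\theta'$,
$$f_e^n(\theta)>0\quad\Longrightarrow\quad T_e^n(\theta)\le T_e^n(\theta').$$
Otherwise $\theta'\le T_e^n(\theta')<T_e^n(\theta)\le2K$, so a player entering at $\theta$ may choose $\theta'$ instead. She then enters later and leaves earlier. No penalty increases and her delay strictly decreases, which is a contradiction.

For real $\theta\ge0$, let $Y_e^n(\theta)$ be the least value of $T_e^n$ at grid times from $\theta$ on. This function is nondecreasing and lies between $\theta$ and $\theta+M+1+B$. Considering the cases $f_e^n(\theta)>0$ and $f_e^n(\theta)=0$ shows that at every grid time
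$$T_e^n(\theta)=\max\big\{Y_e^n(\theta),\ \theta+d_e(0,H_e^{n,\theta})\big\}.\tag{3}$$

*The limit.* Pass to a subsequence along which:

- $\pi^n$ converges weakly to a measure $\pi$;
- each $f_e^n$ converges weak-$*$ in $L^\infty$ to a function $f_e$;
- each $Y_e^n$ converges to a nondecreasing right-continuous function $Y_e$ at all continuity points of $Y_e$ (Helly's theorem).

The type marginal of $\pi$ is $\mu$. Its entry measure on $e$ has density $f_e$, since $f_e^n$ arises from the entry measure of $\pi^n$ by moving mass at most $1/n$. The cumulative inflows are uniformly Lipschitz and constant after a common time, so they converge uniformly. Thus $H_e^{n,\theta_n}\to H_e^\theta$ whenever $\theta_n\to\theta$. Define the right-continuous function
$$q_e(\theta)=\max\{Y_e(\theta)-\theta,\ d_e(0,H_e^\theta)\},$$
and let $\mathcal N$ be the countable set of times at which some $Y_e$ jumps. By (3) and the monotonicity of $Y_e^n$,
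$$q_e^n(\theta_n)\to q_e(\theta)\quad\text{whenever grid times }\theta_n\text{ converge to }\theta\notin\mathcal N.\tag{4}$$

*The delays are correct.* Fix a rational $x\ge0$. If $\theta\notin\mathcal N$ and $q_e(\theta)>d_e(x,H_e^\theta)$, then (4) and (A1) give $f_e^n(\theta)>x$ for all large $n$. By bounded convergence, $f_e\ge x$ almost everywhere on the set of such $\theta$. Likewise, $f_e\le x$ almost everywhere on the set where $q_e(\theta)<d_e(x,H_e^\theta)$.

Since this holds for all rational $x\ge0$, and $q_e(\theta)\ge d_e(0,H_e^\theta)$, continuity gives $q_e(\theta)=d_e(f_e(\theta),H_e^\theta)$ almost everywhere. On the remaining null set, redefine $f_e(\theta)$ as the least solution $x$ of $d_e(x,H_e^\theta)=q_e(\theta)$, which exists by (A1) and (A2). The histories do not change.

*The limit is an equilibrium.* Almost every trip $\gamma$ lies in the support of $\pi$ and has no entry time in $\mathcal N$. Such a trip is a limit of strategies $\gamma^n$ used in $\pi^n$. By (4), it is feasible, and its cost is at most the lower limit of their costs, hence at most $K$.

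Suppose that a feasible trip $\gamma'$ of the same type is cheaper. By Lemma 3.1 we may assume that $\gamma'$ satisfies (1) strictly and avoids $\mathcal N$. Round its times to the grid. For large $n$, (4) shows that the result is a penalty-free strategy for the type of $\gamma^n$, with cost tending to that of $\gamma'$. This contradicts the optimality of $\gamma^n$.

Finally, if $\theta\notin\mathcal N$ and $T_e(\theta)>Y_e(\theta)$, then $f_e^n(\theta)=0$ for large $n$. So $T_e=Y_e$ almost everywhere on $\{f_e>0\}$. As $Y_e$ is nondecreasing, there is no overtaking. ■

## 4 The Price of Anarchy without a Tax

From now on, all delays are inflow delays. We first develop a way to compare an equilibrium with the optimum, which we will also use in Section 5. Define
$$\Phi_e(y)=\int_0^\infty\big(y-d_e(x)\big)^+dx .$$
This function is finite, convex and nondecreasing, and it vanishes for $y\le d_e(0)$. For all $x\ge0$ and all $y$,
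$$xy\le\Phi_e(y)+\int_0^xd_e,\qquad\text{with equality if }y=d_e(x).\tag{5}$$
We can think of $\Phi_e(y)$ as the amount of flow needed to block $e$ for $y$ time units. Indeed, if $T_e(\theta+\sigma)\ge\theta+y$, then $f_e(\theta+\sigma)$ is at least the measure of $\{x:d_e(x)<y-\sigma\}$. Integrating over $\sigma$ gives
$$T_e\ge\theta+y\text{ on }[\theta,\infty)\quad\Longrightarrow\quad\Phi_e(y)\le\int_\theta^\infty f_e.\tag{6}$$

Fix an equilibrium $\pi$ for some $\beta\ge0$. Let $c$ denote the infimum cost available to a type under its delays. This is nondecreasing in the release time, hence measurable, and $\int c\,d\mu=\mathrm{COST}(\pi)$. Put $A(z)=\pi\{a\ge z\}$, so that $\int_0^\infty A=\mathrm{ARR}(\pi)$.

For $z\ge0$ and $\delta>0$, call a demand pair $(s,t)$ *$(z,\delta)$-blocked* if no feasible $s$–$t$ trip released at $z$ arrives before $z+\delta$. A *$(z,\delta)$-certificate* is a finite family of length functions $\lambda^i:E\to[0,\infty)$ such that every blocked pair is at distance at least $\delta$ under some $\lambda^i$. Its *weight* is $\sum_i\sum_e\Phi_e(\lambda_e^i)$. A light certificate shows that no flow can deliver many of the blocked players quickly.

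**Lemma 4.1** *Suppose there is a $(z,\delta)$-certificate of weight $\Gamma$. Let $\pi^*$ be any flow, let $y\ge0$, and let $S$ be the set of trips with $r\le z$, $a\le y$ and $c\ge z+(1+\beta)\delta$. Then*
$$(\delta-y)\,\pi^*(S)\le y\,\Gamma .$$
*If the delays have degree at most $p$, then also $(\delta-\rho^{-p}y)\,\pi^*(S)\le\rho y\,\Gamma$ for every $\rho\in(0,1]$.*

PROOF: The pair of a trip in $S$ is blocked. Otherwise its type could wait until $z$ and pay less than $z+(1+\beta)\delta$ in the equilibrium. So we can partition $S$ into sets $S_i$ whose paths have $\lambda^i$-length at least $\delta$.

Let $g_e^i\le f_e^*$ be the inflow rate of $S_i$ under $\pi^*$. It vanishes after time $y$. By (5),
$$\delta\,\pi^*(S_i)\le\sum_e\int_0^y\lambda_e^ig_e^i\le y\sum_e\Phi_e(\lambda_e^i)+\sum_e\int_0^yg_e^i\,d_e(f_e^*).$$
The last sum is the total driving time of $S_i$ in $\pi^*$, which is at most $y\,\pi^*(S_i)$. Summing over $i$ proves the first claim.

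For the second, apply (5) at $x/\rho$ to get
$$\lambda x\le\rho\,\Phi_e(\lambda)+x\,d_e(x/\rho)\le\rho\,\Phi_e(\lambda)+\rho^{-p}x\,d_e(x),$$
and argue in the same way. ■

We will integrate this lemma over $z$. For any constants $\alpha,b>0$,
$$\int_0^\infty\pi^*\{a\le\alpha z,\ c\ge bz\}\,dz=\int\Big(\frac cb-\frac a\alpha\Big)^+d\pi^*\ge\frac{\mathrm{COST}(\pi)}b-\frac{\mathrm{ARR}(\pi^*)}\alpha.\tag{7}$$

**Lemma 4.2** *Let $\beta\le1$ and $\Lambda\ge1/6$. Suppose that for every $z>0$ there is a $(z,z)$-certificate of weight at most $\Lambda A(z)$. Then $\mathrm{COST}(\pi)\le(6+36\Lambda)\,\mathrm{OPT}$. For degree at most $p$, also $\mathrm{COST}(\pi)\le12(6\Lambda)^{p/(p+1)}\,\mathrm{OPT}$.*

PROOF: Apply Lemma 4.1 with $\delta=z$ and $y=\alpha z$. In the general case take $\alpha=1/(1+6\Lambda)$. For degree at most $p$, take $\rho=(6\Lambda)^{-1/(p+1)}$ and $\alpha=\rho^p/2$. Either way,
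$$\pi^*\{a\le\alpha z,\ c\ge3z\}\le A(z)/6 .$$
By (7), $\mathrm{COST}(\pi)/3-\mathrm{ARR}(\pi^*)/\alpha\le\mathrm{ARR}(\pi)/6\le\mathrm{COST}(\pi)/6$. Hence $\mathrm{COST}(\pi)\le(6/\alpha)\,\mathrm{ARR}(\pi^*)$. ■

**Theorem 4.3** *For inflow delays and $\beta=0$, the price of anarchy is at most $42L$, and at most $72L^{p/(p+1)}$ for degree at most $p$. For all integers $L,p\ge1$, there is a single-source single-sink instance of degree $p$ where it is at least $\frac12L^{p/(p+1)}$.*

PROOF: For $z>0$, put
$$\lambda_e=\sup_{\theta\ge z}\ \inf_{\theta'\ge\theta}\big(T_e(\theta')-\theta\big).\tag{8}$$
A path of $\lambda$-length less than $z$ can be traversed in less than $z$ time units from time $z$. So $\lambda$ alone is a $(z,z)$-certificate. By (6) and the continuity of $\Phi_e$, its weight is at most $\sum_e\int_z^\infty f_e\le LA(z)$. Lemma 4.2 gives the upper bounds.

For the lower bound, take a path of $L$ edges with $d(x)=x^p$, and release mass $p/(p+1)$ at time 0. Let the flow enter the $j$th edge at rate $(j-\theta)^{1/p}$ during $[j-1,j)$. All of it leaves that edge at time $j$. Nobody who enters at time $j-1$ or later can leave sooner, so this is an equilibrium in which everyone arrives at time $L$.

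Sending the flow at the constant rate $u=L^{-1/(p+1)}$ instead delivers all of it by time $1/u+Lu^p=2L^{1/(p+1)}$. ■

Letting $p\to\infty$ shows that the linear bound is also tight. In this example the whole flow reaches each node at the same moment, just as in the batch equilibria of [1]. The optimum keeps all the edges busy at once.

## 5 A Flat Tax on Driving Time

In this section $\beta>0$, the delays are inflow delays, and $\pi$ is an arbitrary equilibrium. Write
$$\kappa=\ln(1+1/\beta).$$
The bad equilibrium above reuses the same flow to block $L$ edges in turn. We will show that blocking an edge compresses the flow in time, and that a taxed player tolerates only a bounded amount of compression. The first step is that *every* taxed equilibrium obeys FIFO.

**Lemma 5.1** *The rates $f_e$ can be changed on a null set so that $\pi$ remains an equilibrium, with the same costs, and every $T_e$ is nondecreasing and right-continuous.*

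PROOF: Choose a $\sigma$-compact set of optimal trips of full measure, and let $I$ be the set of times at which they enter $e$. Then $f_e=0$ almost everywhere outside $I$, so $U=I\cup\{f_e=0\}$ contains almost every time.

If $\theta\in U$ and $\theta'>\theta$, then $T_e(\theta')>T_e(\theta)$. When $f_e(\theta)=0$, this holds because $d_e$ is nondecreasing. When $\theta\in I$, a player could otherwise enter at $\theta'$, keep the rest of her trip, and pay less tax.

Replace $T_e$ by its limit from the right along $U$. This changes only countably many values on $U$. The new delays are at least $d_e(0)$, so each changed value can be realized by setting $f_e$ to its least preimage under $d_e$. Almost every trip keeps its feasibility and its cost. By Lemma 3.1, a cheaper trip under the new delays would yield a cheaper trip under the old ones. ■

We make this change once and for all. Costs are at most $K$, so $q_e=d_e(0)$ on $[K,\infty)$. It follows that $q_e$ and $f_e$ are bounded. The derivative $T_e'$ exists almost everywhere and is locally integrable. We call $u_e=1-T_e'$ the *compression* of $e$.

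**Lemma 5.2** *For every edge $e$ and time $\theta\ge0$, we have $\Phi_e(q_e(\theta))\le\int_\theta^\infty f_eu_e$.*

PROOF: Let $\varphi=\Phi_e\circ q_e$, which vanishes on $[K,\infty)$. On a bounded interval containing the range of $q_e$, the function $\Phi_e$ is nondecreasing and Lipschitz, say with constant $C$. Since $T_e$ is nondecreasing, so is $\sigma\mapsto\varphi(\sigma)+C\sigma$. The integral of the derivative of a nondecreasing function is at most its increment. Therefore $\int_\theta^\infty\varphi'\le-\varphi(\theta)$.

By (5), for each fixed $\sigma$ the function $\sigma'\mapsto\varphi(\sigma')-f_e(\sigma)q_e(\sigma')$ is minimized at $\sigma'=\sigma$. So $\varphi'=f_eq_e'=-f_eu_e$ wherever $\varphi$ and $q_e$ are differentiable, which is almost everywhere. ■

**Lemma 5.3** *For almost every trip and every index $j$,*
$$\sum_{i=j}^m-\ln\big(1-u_{e_i}(\theta_i)\big)\le\kappa .$$

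PROOF: Entry measures have densities, so for almost every trip each $T_{e_i}$ is differentiable at $\theta_i$. Let the player wait an additional time $\varepsilon>0$ before $e_j$, and keep the durations of all her other waits. Her arrival is postponed by $\varepsilon J+o(\varepsilon)$, where $J=\prod_{i\ge j}T'_{e_i}(\theta_i)$.

By (2), her cost changes by $\varepsilon\big((1+\beta)J-\beta\big)+o(\varepsilon)$. This cannot be negative, so $J\ge\beta/(1+\beta)$. In particular all the factors are positive, and we can take logarithms. ■

Call a vector $\ell\in[0,\infty)^V$ a *barrier* if $T_e(\ell_v)\ge\ell_w$ for every edge $e=(v,w)$. A player who is at $v$ at time $\ell_v$ or later can then reach no node $w$ before $\ell_w$. The next bound does not involve the size of the network.

**Lemma 5.4** *For every barrier $\ell$,*
$$\sum_{e=(v,w)}\Phi_e(\ell_w-\ell_v)\le\kappa\cdot\pi\{a\ge\ell_t\},$$
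*where $t$ denotes the sink of each trip.*

PROOF: We have $\ell_w-\ell_v\le q_e(\ell_v)$. Let $v_j$ be the tail of the $j$th edge of a trip. By Lemma 5.2, the left side is at most
$$\sum_{e=(v,w)}\int_{\ell_v}^\infty f_eu_e=\int\sum_{j:\ \theta_j\ge\ell_{v_j}}u_{e_j}(\theta_j)\,d\pi .$$
Since $\ell$ is a barrier, the indices in the inner sum form a final segment of the trip. If this segment is nonempty, then $a\ge\ell_t$. Since $u\le-\ln(1-u)$, Lemma 5.3 bounds the inner sum by $\kappa$. ■

Let $k$ be the least number of sources and sinks that can be selected so that every demand pair has a selected source or a selected sink. In particular, $k$ is at most the number of sinks, and at most the number of sources.

**Theorem 5.5** *Consider inflow delays and a tax rate $0<\beta\le1$, and let $\pi$ be any equilibrium.*

*(a) If all players have the same sink and $\beta=1$, then $\mathrm{COST}(\pi)\le16\,\mathrm{OPT}$.*

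*(b) In every instance, $\mathrm{COST}(\pi)\le(6+36\Lambda)\,\mathrm{OPT}$, where $\Lambda=\min\{k\kappa,\sqrt{2\kappa L}\}$. For a common source and $\beta=1$, this factor is less than 31. For degree at most $p$, the factor $12(6\Lambda)^{p/(p+1)}$ is also valid.*

*(c) Suppose all players have the same source and sink and are released at time 0. If some flow delivers everyone by time $y$, then almost every player's cost in $\pi$ is at most $(1+\beta)(1+\kappa)y$. For $\beta=1$ this is at most $3.4\,y$.*

PROOF: Fix $z\ge0$ and $\delta>0$. For each selected source or sink we build a barrier with values in $[z,z+\delta]$.

For a source $s$, let $\ell_v$ be the smaller of $z+\delta$ and the earliest time at which $v$ can be reached from $s$, starting at time $z$. This is a barrier. If $\ell_v<z+\delta$, then $w$ can be reached by time $T_e(\ell_v)$. Otherwise $T_e(\ell_v)\ge z+\delta\ge\ell_w$.

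For a sink $t$, let $\ell_v$ be the infimum of the times $\theta\ge z$ such that a player at $v$ at time $\theta$ cannot be at $t$ before $z+\delta$. If $\theta>\ell_v$, then a player at $w$ at time $T_e(\theta)$ cannot do so either. Hence $T_e(\theta)\ge\ell_w$, and right-continuity shows that $\ell$ is a barrier.

In both cases, a blocked pair $(s,t)$ with the chosen source or sink has $\ell_s=z$ and $\ell_t=z+\delta$. It is therefore at distance at least $\delta$ under the lengths $\lambda_e=(\ell_w-\ell_v)^+$. By Lemma 5.4, these $k$ length functions form a $(z,\delta)$-certificate of weight at most $k\kappa A(z)$. If there is a common sink, its barrier alone gives a certificate of weight at most $\kappa A(z+\delta)$.

For (a), apply Lemma 4.1 with $y=z$ and $\delta=4z$. This gives $\pi^*\{a\le z,\ c\ge9z\}\le\frac{\ln2}3A(5z)$. By (7),
$$\frac{\mathrm{COST}(\pi)}9-\mathrm{ARR}(\pi^*)\le\frac{\ln2}{15}\,\mathrm{COST}(\pi).$$
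The claim follows because $\frac19-\frac{\ln2}{15}>\frac1{16}$.

For (c), all players have the same cost $c$, and we may assume $c>0$. Apply Lemma 4.1 with $z=0$ and $\delta=c/(1+\beta)$. It gives $(\delta-y)M\le y\kappa M$, as required.

For (b), by Lemma 4.2 it remains to find a $(z,z)$-certificate of weight at most $\sqrt{2\kappa L}\,A(z)$. We use (8), which now reads $\lambda_e=\sup_{\theta\ge z}q_e(\theta)$. Lemma 5.2 gives both
$$\Phi_e(\lambda_e)\le\int_z^\infty f_eu_e^+\qquad\text{and}\qquad\int_z^\infty f_eu_e\ge0 .$$
For $u<1$ we have $u+(u^+)^2/2\le-\ln(1-u)$. Apply Lemma 5.3 to the edges that each trip enters from time $z$ on, and integrate over trips. Dropping the nonnegative linear term leaves
$$\sum_e\int_z^\infty f_e(u_e^+)^2\le2\kappa A(z).$$
Since also $\sum_e\int_z^\infty f_e\le LA(z)$, the Cauchy–Schwarz inequality gives $\sum_e\Phi_e(\lambda_e)\le\sqrt{2\kappa L}\,A(z)$. ■

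On the path of Theorem 4.3, part (c) shows that a player's cost is at most $6.8L^{1/(p+1)}$, tax included. In the untaxed equilibrium given there, it was $L$. For large $L$, every player therefore gains even if the revenue is thrown away.

Theorem 5.5 places no limit on the steepness of the delays, although the static price of anarchy is unbounded over such functions [24]. The reason is that a flow over time can halve its rates by taking twice as long. The theorem is in this sense a relative of the bicriteria bound of [24].

## 6 Conclusion and Extensions

Once players may wait, rate-dependent delays admit equilibria in all networks. For inflow delays with a common sink or source, one fixed tax keeps all these equilibria within a constant factor of the optimum.

The dependence on the tax rate is only logarithmic, and this has a consequence for the untaxed game. A trip's taxed cost is at most $1+\beta$ times its arrival time. So in a taxed equilibrium, nobody can improve her arrival time by more than a factor $1+\beta$. For inflow delays with a common sink or source and $0<\beta\le1$, Theorems 3.2 and 5.5 thus give a $(1+\beta)$-approximate equilibrium of the untaxed game with total arrival time $O(\ln(1+1/\beta))\,\mathrm{OPT}$.

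Several questions remain. We do not know whether the untaxed price of stability is constant for a common sink. For many sources and sinks, the taxed price of anarchy lies between $\Omega(L^{1/8})$ and $O(\sqrt L)$. Finally, our existence proof does not give an efficient algorithm.

## References

[1] E. Anshelevich and S. Ukkusuri. Equilibria in dynamic selfish routing. *Proc. SAGT*, 171–182, 2009.

[2] U. Bhaskar, L. Fleischer, and E. Anshelevich. A Stackelberg strategy for routing flow over time. arXiv:1010.3034.

[3] M. Bramson. Convergence to equilibria for fluid models of FIFO queueing networks. *Queueing Systems* 22, 1996.

[4] X. Chu. Endogenous trip scheduling: the Henderson approach reformulated and compared with the Vickrey approach. *Journal of Urban Economics* 37, 1995.

[5] R. Cominetti, J. Correa, and O. Larré. Dynamic equilibria in fluid queueing networks. *Operations Research* 63:21–34, 2015.

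[6] R. Cominetti, J. Correa, and N. Olver. Long-term behavior of dynamic equilibria in fluid queuing networks. *Operations Research* 70:516–526, 2022.

[7] J. Correa, A. Cristi, and T. Oosterwijk. On the price of anarchy for flows over time. *Mathematics of Operations Research* 47, 2022.

[8] C. Daganzo. Properties of link travel time functions under dynamic loads. *Transportation Research B* 29:95–98, 1995.

[9] D. Frascaria and N. Olver. Algorithms for flows over time with scheduling costs. arXiv:1912.00082.

[10] L. Graf, T. Harks, and J. Schwarz. Are system optimal dynamic flows implementable by tolls? arXiv:2503.07387.

[11] L. Graf, L. Ritter, and L. Vargas Koch. Long-term behavior of Nash flows over time with tolls. arXiv:2611.36526.

[12] J. Gross and T. Tucker. *Topological Graph Theory*. Wiley, 1987.

[13] A. Hall, K. Langkau, and M. Skutella. An FPTAS for quickest multicommodity flows with inflow-dependent transit times. *Algorithmica* 47:299–321, 2007.

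[14] K. Han, T. Friesz, and T. Yao. Existence of simultaneous route and departure choice dynamic user equilibrium. *Transportation Research B* 53:17–30, 2013.

[15] J. V. Henderson. Road congestion: a reconsideration of pricing theory. *Journal of Urban Economics* 1, 1974.

[16] R. Koch and M. Skutella. Nash equilibria and the price of anarchy for flows over time. *Theory of Computing Systems* 49, 2011.

[17] E. Köhler, K. Langkau, and M. Skutella. Time-expanded graphs for flow-dependent transit times. *Proc. ESA*, 2002.

[18] A. Mas-Colell. On a theorem of Schmeidler. *Journal of Mathematical Economics* 13, 1984.

[19] F. Meunier and N. Wagner. Dynamic assignment: there is an equilibrium! arXiv:0810.2486.

[20] N. Olver, L. Sering, and L. Vargas Koch. Continuity, uniqueness and long-term behavior of Nash flows over time. arXiv:2111.06877.

[21] A. Orda and R. Rom. Shortest-path and minimum-delay algorithms in networks with time-dependent edge-length. *Journal of the ACM* 37, 1990.

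[22] S. Rosner, M. Schröder, and L. Vargas Koch. Nash flows over time with tolls. arXiv:2510.13518.

[23] D. Schmeidler. Equilibrium points of nonatomic games. *Journal of Statistical Physics* 7, 1973.

[24] T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM* 49:236–259, 2002.

## Appendix

## A A Lower Bound for Many Sources and Sinks

With many sinks, platoons can take turns stretching and compressing one another. They can then block many edges without violating Lemma 5.3.

**Proposition A.1** *For $\beta=1$, there are instances with inflow delays and arbitrarily large $L$ whose price of anarchy is $\Omega(L^{1/8})$.*

PROOF: We first build an acyclic instance in which each player has a prescribed route and chooses only when to wait. We remove this restriction at the end.

*Edges.* A *connector* of length $b\ge0$ has delay $b+(x-1)^+$, and will never receive flow at a rate above 1. A *gate* of width $w$ has delay $(x-1/w)^+/\eta$, for a small $\eta>0$.

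To each gate we assign a right-continuous, piecewise linear *profile* $q\ge0$ such that $\theta+2q(\theta)$ is nondecreasing. Profiles are zero where not specified. The traffic described below enters the gate at rate at most $1/w$. While $q>0$, we release *fillers*, whose route is this gate alone, at the rate that raises the total inflow to $1/w+\eta q$. The delay of the gate is then exactly $q$.

A filler entering at $\theta$ pays $\theta+2q(\theta)$, so entering at once is optimal. The mass of the fillers is the unused part of the rate $1/w$, integrated over $\{q>0\}$, plus $\eta\int q$. We choose $\eta$ so that the latter terms sum to at most 1 over all gates.

*Main gates.* Fix an integer $R\ge2$, and let $\tau=5(R+1)$ and $N=\tau R^3$. For $0\le i<N$, gate $g_i$ has its own two endpoints, a center $\sigma_i=2R+i$, and width $w_i=R+(i\bmod(R+1))$.

- If $w_i<2R$, it has an *early slot* $[\sigma_i-w_i,\sigma_i)$, on which its profile rises linearly from 0 to 1. Otherwise the profile jumps to 1 at $\sigma_i$.
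- If $w_i>R$, it has a *late slot* $[\sigma_i,\sigma_i+w_i)$, on which its profile falls linearly from 1 to 0. Otherwise the profile falls linearly from 1 to 0 on $[\sigma_i,\sigma_i+2)$.

*Platoons.* A platoon is a unit of flow spread uniformly over a time interval. If it enters $g_i$ in the early slot, it leaves during an interval of length $w_i+1$, and we send it to $g_{i+\tau+1}$. If it enters in the late slot, it leaves during an interval of length $w_i-1$, and we send it to $g_{i+\tau-1}$.

In both cases the new gate has the matching width. The platoon takes the same kind of slot as before if there is one, and the other kind otherwise. This slot starts later than the exit interval, since $\tau>2R+2$, so a connector of suitable length aligns the two.

Divide the main gates into blocks of $\tau$ consecutive gates. The rule above is a bijection from the $10R$ slots of one block to those of the next. We release one platoon in each slot of the first block, and then every slot is filled. Apart from the $\eta$ terms, only the main gates of width $R$ need fillers, of mass $2/R$ each.

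After its last main gate, a platoon occupies an interval $[\alpha,\alpha+w)$ with $\alpha\le N+2R$. It next crosses a private gate of width $w$, whose profile rises linearly from 0 to $w$ on this interval and then falls to 0 with slope $-1/2$. This doubles the length of the interval and uses filler mass 2. We repeat until the length is some $W\in[N,2N)$.

The route ends with a private gate of width $W$. Its profile jumps from 0 to $4N$ at time $\alpha+W$ and then falls to 0 with slope $-1/2$. This uses filler mass at most 8.

A platoon member arrives by time $4N$ and so pays at most $8N$. If she waits long enough to fall behind her platoon, she stays behind it, and the last gate makes her cost at least $8N$. If she stays within the platoon, each unit of waiting postpones her arrival by at least one unit, because the final interval is the longest. By (2), she cannot gain.

*Commuters.* We release a further mass $Z=NR^{-3/2}$ at time $\sigma_0$. Its route is $g_0,\dots,g_{N-1}$, joined by connectors of length 0, followed by a private gate $g$ of width $2R$. Let $\theta_0=N+4R$ and $\theta_1=\theta_0+2RZ$. The profile of $g$ is $(\theta_1-\theta)/2$ on $[N+2R,\theta_1)$.

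The commuters depart at rate $1/(2R)$ during $[\theta_0,\theta_1)$, when the main gates are otherwise empty. They meet no delay before $g$, and each pays $\theta_1$.

Since $T_{g_i}(\sigma_i)=\sigma_i+1$, induction shows that a deviating commuter cannot enter $g_i$ before $\sigma_i$, nor $g$ before $N+2R$. She therefore pays at least $\theta_1$. So the flow is an equilibrium, and its total arrival time is at least $ZN=N^2R^{-3/2}$.

*A better flow.* Platoons and fillers have total mass $O(R\log N+N/R^2)=O(N/R^2)$, and they all arrive by time $O(N)$. Send the commuters first, at rate $1/(2R)$ during $[2R,2R+2RZ)$, and postpone every other trip by $2R+2RZ=O(N)$. The postponed trips meet no larger delays than before, so they remain feasible.

The total arrival time is now $O(RZ^2+N^2/R^2)=O(N^2/R^2)$. The ratio is therefore $\Omega(\sqrt R)$, while $L=\Theta(N)=\Theta(R^4)$.

*Removing the prescribed routes.* We use a standard covering graph [12]. Its nodes are the pairs $(v,\xi)$ with $\xi\in\mathbb Z_2^E$. For every $\xi$, each edge $e=(v,v')$ has a copy from $(v,\xi)$ to $(v',\xi+\mathbf 1_e)$, with the same delay function. A player with route $P$ from $s$ to $t$ gets one copy for each $\xi$, with source $(s,\xi)$ and sink $(t,\xi+\mathbf 1_P)$.

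The original graph is acyclic, so the lift of $P$ is the only path between these two nodes. In the lifts of both flows above, every copy of $e$ has the same inflow as $e$. The equilibrium property, the ratio and $L$ are all preserved. ■
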